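# Saddle point avoidance for block coordinate descent methods with adaptive probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lopes, Santos and Silva proved that, with probability one, the block coordinate descent method for bound-constrained composite minimization accumulates only at stationary points, provided that the selection probabilities stay bounded away from zero. The probabilities may change along the run. We prove a second-order version of this theorem for the unmodified method. From every starting point, with probability one, either an iterate is exactly stationary or no accumulation point is a coupled saddle. Coupled saddles are strict saddles, with locally polyhedral nonsmooth part, whose Hessian links the blocks to each other. They may be singular or nonisolated, and they may violate strict complementarity. For analytic functions and single coordinates, under strict complementarity, we also remove the coupling condition. An example shows that this is impossible for $C^\infty$ functions, even with a random starting point.

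**Key words:** Block coordinate descent, adaptive probabilities, strict saddle points, bound constraints, $\ell_1$ regularization.

**AMS Classification:** 90C26, 90C30, 65K05, 60G42

## 1 Introduction

Block coordinate descent methods (BCDM) owe much of their practical speed to the freedom in choosing the next block. The selection probabilities can be adapted to the observed progress [8], or moved away from variables that appear to sit at their bounds, as in the Active BCDM of Lopes, Santos and Silva [10]. Theorem 1 of [10] covers all rules in which each block always has probability at least $\epsilon>0$, and shows that accumulation points are stationary with probability one. Yang [17] recently proved that, for such history-dependent rules, the trajectory has finite length under the Kurdyka–Łojasiewicz property and a compactness assumption. Both results are of first order, and leave open whether the method can end at a saddle point.

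Second-order results are known for rules that ignore the iterates. Cyclic methods avoid strict saddles of smooth functions from almost every starting point [9]. The works closest to ours treat uniformly sampled coordinates, smooth unconstrained problems, and saddles with nonsingular Hessian. Chen, Li and Lu [6] prove avoidance from every nonstationary starting point, using random stepsizes and assuming that no coordinate direction is orthogonal to the unstable subspace. Chen, Li and Li [5] dispense with these two requirements for almost every starting point. Related results cover time-dependent iteration maps [12], proximal and stochastic gradient methods on nonsmooth problems [7, 13], and a method with randomized steps for sparse optimization without strict complementarity [18].

The argument of [5] fixes the sequence of blocks, shows that the bad starting points form a null set, and applies Fubini's theorem. It breaks down when the blocks depend on the iterates. We show that its conclusion can then fail as well.

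Our main contribution is a second-order conclusion under the sampling hypothesis of [10]. From every starting point, unless the method lands exactly on a stationary point, it almost surely does not even accumulate at a *coupled* saddle. Coupling is an algebraic condition on the Hessian, implied in the setting of [6] by the assumption made there. Compared with [5, 6], we allow adaptive probabilities, blocks of any size, bounds, polyhedral regularizers, singular and nonisolated saddles, and the full stepsize $1/L_i$. Strict complementarity is not needed, and the choice of the blocks is the only source of randomness. For analytic functions we also treat saddles that are not coupled. To our knowledge, these are the first saddle avoidance results for this class of sampling rules.

The text is organized as follows. Section 2 describes the problem and its saddle points. Section 3 states the method and some preliminary results. Section 4 shows that the residual grows near a coupled saddle. Section 5 proves the main theorem and applies it to the Active BCDM. Section 6 deals with the remaining saddles, and Section 7 contains final remarks.

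## 2 Background

As in [10], we consider
$$\min\ F(x):=f(x)+\psi(x)\quad\text{s.t.}\quad x\in\mathcal X:=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$
where $f$ is continuously differentiable, $\psi(x)=\sum_{i=1}^m\psi_i(x_{(i)})$ is finite and convex, and $F$ is bounded below on $\mathcal X$. The matrix $U_i$ embeds the $i$th block in $\mathbb R^n$, and $P_i=U_iU_i^T$. For constants $L_i>0$ and positive definite matrices $B_i$, we assume
$$\|U_i^T(\nabla f(x+U_ih)-\nabla f(x))\|_{B_i^{-1}}\le L_i\|h\|_{B_i}\quad\text{for all }x\in\mathcal X\text{ and all }h,\tag{2}$$
where $\|h\|_B^2=h^TBh$.

From now on we work in the variables $(L_iB_i)^{1/2}x_{(i)}$. Thus we may take $L_i=1$ and $B_i=I$, and $\mathcal X$ is a product of polyhedra, one per block. Let $\Psi$ be the sum of $\psi$ and the indicator function of $\mathcal X$. A point $\bar x$ is *stationary* if $-\nabla f(\bar x)\in\partial\Psi(\bar x)$. We write $\Pi_C$ for the projection onto a closed convex set $C$, $N_C$ for its normal cone, and $\mathcal B(x,\delta)$ for an open ball.

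**Definition 1.** *A stationary point $\bar x$ is* admissible *if, in some neighborhood of $\bar x$, the function $\psi$ is polyhedral, $f$ is of class $C^2$, and at least one of the following holds:*

*(a) $\nabla^2f$ is Hölder continuous, with some exponent $\alpha\in(0,1]$;*

*(b) $F$ takes countably many values at the stationary points.*

At an admissible point, let $H=\nabla^2f(\bar x)$ and consider the critical cone
$$K=\{d\mid\nabla f(\bar x)^Td+\Psi'(\bar x;d)=0\}.$$
It is a polyhedral convex cone, and it is the sum of the cones $K_i=P_iK$. Local minimizers satisfy
$$d^THd\ge0\quad\text{for all }d\in K\cap(-K).\tag{3}$$
We call $\bar x$ a *strict saddle* if (3) fails.

Block $i$ is *nondegenerate* if $K_i$ is a subspace, and *degenerate* otherwise. Strict complementarity means that no block is degenerate. Let $E$ be the sum of the $K_i$ over the nondegenerate blocks, and let $A$ be the restriction of $\Pi_EH$ to $E$.

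**Definition 2.** *An admissible point is a* coupled saddle *if $E\ne\{0\}$ and*

*(C1) every nonzero subspace of $E$ that is invariant under $A,P_1,\dots,P_m$ contains a vector $d$ with $d^TAd<0$;*

*(C2) $\Pi_EHd\ne0$ for every degenerate block $i$ and every nonzero $d\in K_i-K_i$.*

Suppose that the blocks are single coordinates. Then $E=K\cap(-K)$ is spanned by the *free* coordinates, those that are neither at a bound nor at a kink of $\psi$. Join $i$ and $j$ by an edge when $H_{ij}\ne0$. Condition (C1) says that $H$ fails to be positive semidefinite on each connected component of the graph of free coordinates. Condition (C2) says that each degenerate coordinate has a free neighbor. In particular, **a strict saddle whose Hessian has no zero off-diagonal entry is coupled**.

For larger blocks, (C1) is also generic among matrices $A$ with a negative eigenvalue, as soon as two blocks contribute to $E$. Indeed, suppose that the diagonal blocks of $A$ have simple eigenvalues, and that the other blocks have no zero entry in the corresponding eigenbases. An invariant subspace is then spanned by vectors of these bases, so it is $\{0\}$ or $E$.

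## 3 Block coordinate descent methods

For feasible $x$, define
$$h(x)=\operatorname{prox}_\Psi(x-\nabla f(x))-x,\qquad r(x)=\|h(x)\|,\qquad T_i(x)=x+P_ih(x).$$
The blocks of $h(x)$ solve the subproblems of [10], so the following is the General BCDM of that paper, run without a stopping test.

> **Algorithm 1** (General BCDM)
>
> Choose $x^0\in\mathcal X$. For $k=0,1,\dots$, select a block $i_k$ and set $x^{k+1}=T_{i_k}(x^k)$.

**Assumption 1.** *There are a filtration $(\mathcal F_k)$ and $\epsilon>0$ such that $i_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb P(i_k=i\mid\mathcal F_k)\ge\epsilon$ for all $i$ and $k$.*

This assumption is in force throughout, and we write $r_k=r(x^k)$. By [10, Lemmas 2 and 3], $x$ is stationary if and only if $r(x)=0$, and
$$F(T_ix)\le F(x)-\tfrac12\|T_ix-x\|^2.\tag{4}$$
In particular, some block decreases $F$ by at least $r(x)^2/(2m)$. We say that the method *terminates* if $r_k=0$ for some $k$.

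A *word* $w$ is a finite sequence of blocks. Its length is $|w|$, and $T_w$ performs its steps from left to right. Products of matrices indexed by words follow the same convention. A word is *complete* if it contains every block. When one of finitely many words must be chosen, we take the first suitable one in a fixed order, so all choices are measurable.

**Lemma 1.** *(i) Almost surely, $r_k\to0$ and every accumulation point is stationary.*

*(ii) Let $\mathcal A_k\in\mathcal F_k$, and let $w_k$ be $\mathcal F_k$-measurable words of length at most $N$. Almost surely, if $\mathcal A_k$ occurs infinitely often, then for infinitely many $k$ the event $\mathcal A_k$ occurs and $w_k$ is executed starting at iteration $k$.*

*Proof.* By (4), $\epsilon\,\mathbb E\sum_kr_k^2\le2(F(x^0)-\inf_{\mathcal X}F)$. Since $r$ is continuous, (i) follows. Given $\mathcal F_k$, the word $w_k$ has probability at least $\epsilon^N$. So (ii) follows from Lévy's conditional Borel–Cantelli lemma [16, Section 12.15], applied in each residue class of $k$ modulo $N$. □

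When working near an admissible point $\bar x$, we translate it to the origin and move an affine function from $f$ to $\Psi$, so that
$$\bar x=0,\qquad\nabla f(0)=0,\qquad\Psi(0)=0.$$
This does not affect the method. For $x\in K$, let
$$s(x)=\operatorname{dist}(0,\nabla f(x)+N_K(x)).$$

In the next lemma, (i) is Robinson's reduction to the critical cone [14], and (iii) is the usual subgradient bound after a sweep, as in [3]. Item (v) quantifies the comparison of stationary values on a face, familiar from quadratic programming [11].

**Lemma 2.** *There are an open ball $\mathcal U$ centered at $0$ and $\Lambda\ge1$ such that the following hold for feasible points and trajectories in $\mathcal U$.*

*(i) $h(x)=\Pi_K(x-\nabla f(x))-x$. All points of $K\cap\mathcal U$ are feasible, and $F=f$ there. In particular, the steps preserve $K$.*

*(ii) $r(T_ix)\le\Lambda r(x)$.*

*(iii) If $w$ is complete, then $T_wx\in K$, and $s(T_wx)$ is at most $\Lambda$ times the sum of the lengths of the steps.*

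*(iv) If $x,y\in K$, then $f(x)-f(y)\le s(x)\|y-x\|+\Lambda\|y-x\|^2$.*

*(v) If $y,y'$ lie in the relative interior of the same face of $K$, then, as $y,y'\to0$,*
$$f(y)-f(y')\le s(y)\|y'-y\|+\Lambda\big(s(y)^2+s(y')^2\big)+o(\|y'-y\|^2).$$

*Proof.* Near $0$, $\Psi$ is the support function of the polyhedron $\partial\Psi(0)$. This polyhedron contains $0$ and coincides near $0$ with the polar cone $K^\circ$. For small $z$, Moreau's decomposition gives $\operatorname{prox}_\Psi(z)=z-\Pi_{K^\circ}(z)=\Pi_K(z)$, which proves (i). Item (ii) holds because $h$ is locally Lipschitz and $\|T_ix-x\|\le r(x)$.

For (iii), let $y^0,\dots,y^t$ be the trajectory, and suppose that block $i$ is last updated at step $j$. By (i), the $i$th block of $y^t$ lies in $K_i$, and $-P_i(\nabla f(y^j)+y^{j+1}-y^j)\in N_K(y^t)$. Add these normal vectors over $i$ and use the Lipschitz continuity of $\nabla f$.

Item (iv) follows from Taylor's formula and the inequality $\nabla f(x)^T(y-x)\ge-s(x)\|y-x\|$.

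For (v), let $S$ be the span of the face and $d=y'-y\in S$. The normal cones at $y$ and $y'$ are orthogonal to $S$. Hence
$$|\nabla f(y)^Td|\le s(y)\|d\|,\qquad\|\Pi_SHd\|\le s(y)+s(y')+o(\|d\|).$$
Diagonalizing the symmetric operator $\Pi_SH$ on $S$ gives $|d^THd|\le C_S\|\Pi_SHd\|^2$, even if this operator is singular. Insert these bounds in $f(y')-f(y)=\nabla f(y)^Td+\frac12d^THd+o(\|d\|^2)$. As $K$ has finitely many faces, one constant serves for all of them. □

The maps $T_i$ are continuous and fix $0$. So words of bounded length keep the trajectory as close to $0$ as we wish, provided that it starts close enough.

## 4 Growth of the residual

In this section the origin is a coupled saddle. We first find words that double the residual, and then show that the residual grows in the mean under every sampling rule.

On $E$, let $M_i=I-AP_i$. This matrix gives the change of the gradient when a block step is applied to a quadratic with Hessian $A$. By (2), $P_iAP_i\preceq I$, so such steps satisfy (4). The energy argument that ends the next proof is the one used in [6, 9].

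**Lemma 3.** *Under (C1), there is $N_1$ such that every $g\in E$ admits a word $w$ of nondegenerate blocks with $|w|\le N_1$ and $\|M_wg\|\ge2\|g\|$.*

*Proof.* Degenerate blocks have $M_i=I$ and may be ignored. By compactness of the unit sphere, it suffices to prove that the subspace
$$Z=\{g\in E\mid\sup\nolimits_w\|M_wg\|<\infty\}$$
is trivial. It is invariant under each $M_i$, hence under each $AP_i$. Thus $Z'=\sum_iP_iZ$ satisfies $P_iZ'\subset Z'$ and $AZ'\subset Z\subset Z'$.

If $Z\neq\{0\}$, then (C1) gives $y\in Z'$ with $q(y):=\frac12y^TAy<0$. Apply block steps to $q$, starting at $y$ and always choosing the largest block of the gradient. Since $|q(z)|\le C\|Az\|^2$ on $E$, each step multiplies $-q$ by at least $1+1/(2mC)$. The same inequality then shows that the gradients $M_wAy$ are unbounded. This contradicts $Ay\in Z$. □

The nonlinear version requires a complete word, so that Lemma 2(iii) applies. The difficulty is that a single step may annihilate the residual.

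**Lemma 4.** *There are $N_0$ and $\delta_0>0$ such that every $x\in K\cap\mathcal B(0,\delta_0)$ admits a complete word $w$ with $|w|\le N_0$ and $r(T_wx)\ge2r(x)$.*

*Proof.* Otherwise there are points $x^\nu\to0$ in $K$, with $\rho_\nu=r(x^\nu)>0$, such that $r(T_wx^\nu)<2\rho_\nu$ for all complete words of length at most $\nu$. Along a diagonal subsequence, the limits
$$d=\lim\frac{h(x^\nu)}{\rho_\nu},\qquad z_w=\lim\frac{T_wx^\nu-x^\nu}{\rho_\nu}$$
exist for all words $w$. Here $\|d\|=1$ and $d\in K-K$.

By Lemma 2(i), $\Pi_Eh=-\Pi_E\nabla f$ on $K\cap\mathcal U$. Therefore
$$g_w:=\lim\frac{\Pi_E\nabla f(T_wx^\nu)}{\rho_\nu}=-\Pi_Ed+\Pi_EHz_w,$$
and $\|g_w\|\le2$ for complete $w$. For nondegenerate $i$, we have $z_{wi}=z_w-P_ig_w$ and $g_{wi}=M_ig_w$.

Call $w$ *good* if $g_w\ne0$. Good words exist. If $\Pi_Ed\neq0$, the empty word is good. Otherwise $P_jd\ne0$ for some degenerate $j$, and $g_j=\Pi_EHP_jd\neq0$ by (C2).

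We claim that, for any block $j$, a good word $w$ has a good extension containing $j$. Iterating Lemma 3 gives words $v$ of nondegenerate blocks for which $\|g_{wv}\|$ is exponentially large in $|v|$. The vector $z=z_{wv}-z_w\in E$ satisfies $Az=g_{wv}-g_w$. We may thus choose $v$ so that $wv$ is good and $\|z\|>2|v|\,\|g_w\|$.

The vector $z$ results from $|v|$ block steps, started at $0$, on the quadratic $g_w^Tz+\frac12z^TAz$. By (4) and the Cauchy–Schwarz inequality,
$$g_w^Tz+\tfrac12z^TAz\le-\frac{\|z\|^2}{2|v|},\qquad\text{so}\qquad z^THz<0.$$

If $v$ contains $j$, the claim holds. If not, $T_wx^\nu$ and $T_{wv}x^\nu$ have the same $j$th block, and $z_{wvj}-z_{wj}=z+z'$ with $z'$ in block $j$. The vector $z'$ is the limit of normalized differences of two projections onto $K_j$, whose arguments have normalized difference tending to $-P_jHz$. Monotonicity of the projection gives $z^THz'\le0$. Hence
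$$z^T(g_{wvj}-g_{wj})=z^TH(z+z')<0,$$
and one of $wvj$ and $wj$ is good. This proves the claim.

It follows that some complete word is good. By Lemma 3 it has an extension $w$ with $\|g_w\|>2$, a contradiction. □

We take $\delta_0$ so small that these words keep the trajectory in $\mathcal U$. Let $C_0=N_0\Lambda^{N_0+1}$, and call $x\in K$ *balanced* if $s(x)\le C_0r(x)$. By Lemma 2(ii) and (iii), the word of Lemma 4 ends at a balanced point. By Lemma 2(iv), a trajectory $y^0,y^1,\dots$ in $\mathcal U$ that starts at a balanced point satisfies
$$f(y^0)-f(y^t)\le C_1\Big(\sum_{j<t}r(y^j)\Big)^2,\qquad C_1=C_0+\Lambda.\tag{5}$$

A prescribed word may be very unlikely, so Lemma 4 alone does not give growth in the mean. We will use it only to reach a long range of function values on which the method cannot stall.

**Proposition 1.** *For every $\gamma\in(0,1]$ there are $N\in\mathbb N$ and $\delta\in(0,\delta_0)$ such that*
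$$\mathbb E\Big[\frac1N\sum_{t=0}^{N-1}r_{k+t}^\gamma\,\Big|\,\mathcal F_k\Big]\ge2r_k^\gamma\qquad\text{whenever }x^k\in\mathcal N:=K\cap\mathcal B(0,\delta).\tag{6}$$

*Proof.* Let $J$ be the number of faces of $K$, and put
$$c_0=\frac1{8\Lambda},\qquad c_1=\frac{c_0}{2m\Lambda^2},\qquad a=\Big\lceil\frac{\log4}{\log(1+c_1)}\Big\rceil.$$
Choose integers $\beta\ge2$ and $C_2$ with $2^{\beta\gamma}\epsilon^{4N_0}\ge2$ and $C_2>4N_0+2ma\epsilon^{-m}$. Then choose an integer $p_0\ge m$ so large that $N=C_2\beta^{2J+1}p_0$ satisfies
$$4^{p_0}>16N,\qquad2^{p_0}\ge4NC_1^{\gamma/2}.\tag{7}$$
Finally, take $\delta$ so small that words of length at most $2N$ started in $\mathcal N$ stay in a ball where Lemmas 2 and 4 apply and the last term of Lemma 2(v) is at most $\|y'-y\|^2/(32N)$.

Assume $x^k\in\mathcal N$ and $r_k>0$. Let $x$ be the balanced point obtained from $x^k$ by the word of Lemma 4, and let $\rho=r(x)\ge r_k$. For a point $y=T_wx$ with $|w|\le N$, define its *depth* by $D(y)=f(x)-f(y)$. By (4), $\|y-x\|^2\le2ND(y)$. Call such a point *slow* if $s(y)^2\le c_0D(y)$.

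Let $y,y'$ be slow points in the relative interior of the same face, with depths $0<D\le D'$. Then $\|y'-y\|^2\le8ND'$, and Lemma 2(v) yields
$$D'-D\le\sqrt{NDD'}+\tfrac14D'+\tfrac14D',\qquad\text{so}\qquad D'\le16ND.$$
Consider the $J+1$ intervals
$$[4^p\rho^2,\ 4^{\beta p}\rho^2],\qquad p=\beta^{2j}p_0,\quad j=0,\dots,J.$$
Numbers in different intervals have ratio at least $4^{p_0}>16N$. Each face therefore contributes slow depths to at most one interval. Fix $p$ whose interval contains no slow depth.

Starting at $x^k$, prescribe the word that leads to $x$, then $p+m$ further words from Lemma 4, and then the block with the largest step. This takes at most $4N_0p$ steps, so it happens with conditional probability at least $\epsilon^{4N_0p}$. The depth reached is at least $4^{p+m}\rho^2/(2m)\ge4^p\rho^2$.

Divide the subsequent iterations into rounds of $m$ steps. Each round is the sweep $(1,\dots,m)$ with conditional probability at least $\epsilon^m$. Suppose that a sweep takes $y$ to $y'$ and that $D(y')\le4^{\beta p}\rho^2$. Then $y'$ is not slow, so (4) and Lemma 2(iii) give
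$$D(y')-D(y)\ge\frac{s(y')^2}{2m\Lambda^2}\ge c_1D(y).$$
The depth never decreases, so it exceeds $4^{\beta p}\rho^2$ after $a\beta p$ sweeps. By Markov's inequality, with probability at least $1/2$ these sweeps occur within $2a\beta p\epsilon^{-m}$ rounds. The total number of steps from $x^k$ is then less than $C_2\beta p\le N$.

On this event, (5) gives $\sum_{t<N}r_{k+t}\ge2^{\beta p}\rho/\sqrt{C_1}$. Since $\gamma\le1$, we conclude from (7) that
$$\mathbb E\Big[\sum_{t<N}r_{k+t}^\gamma\,\Big|\,\mathcal F_k\Big]\ge\tfrac12\epsilon^{4N_0p}\,2^{\beta\gamma p}C_1^{-\gamma/2}\rho^\gamma\ge\tfrac12\,2^{p_0}C_1^{-\gamma/2}r_k^\gamma\ge2Nr_k^\gamma.\qquad\square$$

The proposition remains valid if $\delta$ is decreased. It limits how far the method can travel while the residual stays small.

**Lemma 5.** *Let $\gamma$ and $\mathcal N$ be as in Proposition 1. Let $\kappa$ be a stopping time, let $\eta>0$ be $\mathcal F_\kappa$-measurable, and put*
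$$\tau=\inf\{k\ge\kappa\mid x^k\notin\mathcal N\text{ or }r_k>\eta\}.$$
*With $C_3=N\Lambda^N$, on $\{\kappa<\infty\}$ we have*
$$\mathbb E\Big[\sum_{\kappa\le k<\tau}r_k^\gamma\,\Big|\,\mathcal F_\kappa\Big]\le C_3\eta^\gamma,\qquad\mathbb E\Big[\sum_{\kappa\le k<\tau}r_k\,\Big|\,\mathcal F_\kappa\Big]\le C_3\eta.$$

*Proof.* Let $\tau'=\min\{\tau,\kappa+j\}$ and $R=\sum_{\kappa\le k<\tau'}r_k^\gamma$. Sum (6) over $\kappa\le k<\tau'$. Each term on the left receives total weight at most one. The terms not in $R$ have indices in $[\tau',\tau'+N-2]$, and each is at most $(\Lambda^N\eta)^\gamma$ by Lemma 2(ii). Thus
$$2\,\mathbb E[R\mid\mathcal F_\kappa]\le\mathbb E[R\mid\mathcal F_\kappa]+C_3\eta^\gamma.$$
These conditional expectations are finite. Letting $j\to\infty$ gives the first bound. The second follows because $r_k\le\eta^{1-\gamma}r_k^\gamma$ for $\kappa\le k<\tau$. □

## 5 Second-order convergence and the Active BCDM

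We can now prove the main theorem. Its hypotheses are those of [10, Theorem 1].

**Theorem 1.** *Let $\{x^k\}$ be generated by Algorithm 1 from any $x^0\in\mathcal X$, under Assumption 1. With probability one, every accumulation point is stationary, and either the method terminates or no accumulation point is a coupled saddle.*

*Proof.* Stationarity is Lemma 1(i). Fix a coupled saddle and place it at the origin. Take $\gamma=\alpha/(1+\alpha)$ in case (a) of Definition 1, and $\gamma=1$ in case (b). Let $\delta$ and $\mathcal N$ be given by Proposition 1, with $\mathcal B(0,\delta)$ inside the neighborhood of Definition 1.

Let $\mathcal E$ be the event that the method does not terminate and has an accumulation point in $\mathcal B(0,\delta/2)$. It suffices to show that $\mathbb P(\mathcal E)=0$, because countably many such balls cover the set of coupled saddles. Null sets are discarded below without comment.

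*Step 1: the iterates converge on $\mathcal E$.* By Lemma 1, infinitely many visits to $\mathcal B(0,\delta/2)$ are followed by a sweep, and the step lengths tend to zero. So the iterates visit $K\cap\mathcal B(0,2\delta/3)$ infinitely often.

Let $\kappa$ be the first such visit after time $j$, and let $\eta>0$ be constant. Leaving $\mathcal N$ after time $\kappa$ requires traveling a distance of at least $\delta/3$. By Lemma 5,
$$\mathbb P\big(\mathcal E\cap\{x^k\notin\mathcal N\text{ infinitely often}\}\big)\le\frac{3C_3\eta}{\delta}+\mathbb P\Big(\sup_{k\ge j}r_k>\eta\Big).$$
Letting $j\to\infty$ and then $\eta\to0$, we see that the iterates eventually remain in $\mathcal N$.

Lemma 5, with $\eta=1$ and every constant $\kappa$, now gives $\sum_kr_k^\gamma<\infty$ on $\mathcal E$. Hence $x^k$ converges to a stationary point $x^*\in\mathcal N$. The gaps $\Delta_k=F(x^k)-F(x^*)$ decrease to zero. They are positive, since $\Delta_k=0$ would imply $x^k=x^*$ by (4).

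*Step 2: the gap can be estimated from the current iterate.* The value $F(x^*)$ depends on the future, so it cannot be used to define stopping times. We construct a countable, nonrandom family of Borel functions such that, at each outcome in $\mathcal E$, some member $\widehat\Delta$ satisfies
$$\widehat\Delta(x^k)/\Delta_k\to1.\tag{8}$$

In case (b), take the functions $F-c$, where $c$ ranges over the local stationary values.

In case (a), for a face $\Phi$ of $K$ let $\Sigma_\Phi$ be the set of stationary points in $\mathcal N\cap\operatorname{ri}\Phi$. If $y,y'\in\Sigma_\Phi$, both gradients are orthogonal to $y'-y$. The trapezoidal rule then gives $|f(y)-f(y')|\le C_4\|y-y'\|^{2+\alpha}$. For nonempty $\Sigma_\Phi$, define the upper semicontinuous function
$$v_\Phi(x)=\inf_{y\in\Sigma_\Phi}\big\{f(y)+4C_4\|x-y\|^{2+\alpha}\big\}.$$
Suppose that $x^*\in\Sigma_\Phi$. Since $\|y-x^*\|^{2+\alpha}\le4\|x-y\|^{2+\alpha}+4\|x-x^*\|^{2+\alpha}$, we have
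$$|v_\Phi(x)-f(x^*)|\le4C_4\|x-x^*\|^{2+\alpha}.$$
With $d_t=\|x^{t+1}-x^t\|\le r_t$, Hölder's inequality, (4) and Step 1 yield
$$\|x^k-x^*\|^{2+\alpha}\le\Big(\sum_{t\ge k}d_t\Big)^{2+\alpha}\le\Big(\sum_{t\ge k}d_t^2\Big)\Big(\sum_{t\ge k}d_t^\gamma\Big)^{1+\alpha}=o(\Delta_k).$$
So the functions $F-v_\Phi$ form a suitable family.

Fix a member $\widehat\Delta$, write $\widehat\Delta_k=\widehat\Delta(x^k)$, and let $\mathcal E'\subset\mathcal E$ be the event on which (8) holds. It remains to prove that $\mathbb P(\mathcal E')=0$.

*Step 3: $r_k^2/\Delta_k\to0$ on $\mathcal E'$.* Fix a rational $\theta>0$ and an integer $j$ with $4^j\theta\ge4m$. Suppose that $x^k\in\mathcal N$, that $r_k^2\ge\theta\widehat\Delta_k>0$, and that $r_k$ is so small that $jN_0+1$ steps cannot leave $\mathcal B(0,\delta_0)$. This event belongs to $\mathcal F_k$. On it, $j$ words from Lemma 4, followed by the block with the largest step, decrease $F$ by at least $4^jr_k^2/(2m)\ge2\widehat\Delta_k$.

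If the event occurred infinitely often, then so would this decrease, by Lemma 1(ii). On $\mathcal E'$ this contradicts (8), because the total remaining decrease is $\Delta_k$.

*Step 4: conclusion.* By Lemmas 1(ii) and 4, on $\mathcal E'$ the iterate is balanced infinitely often. Let $\kappa_j$ be the first $k\ge j$ such that $x^k\in\mathcal N$ is balanced and $\widehat\Delta_k>0$. Fix $\theta>0$, put $\eta_j=\theta\widehat\Delta_{\kappa_j}^{1/2}$, and define $\tau_j$ as in Lemma 5.

On $\mathcal E'$, Step 3, (8) and the monotonicity of $\Delta_k$ show that $\tau_j=\infty$ for all large $j$. By (5) and (8), for all large $j$ we then have
$$\kappa_j<\infty\qquad\text{and}\qquad\sum_{\kappa_j\le k<\tau_j}r_k\ge\frac{\eta_j}{\theta\sqrt{2C_1}}.$$
For each $j$, Lemma 5 and the conditional Markov inequality bound the probability of this event by $\theta C_3\sqrt{2C_1}$. By Fatou's lemma, the same bound holds for $\mathbb P(\mathcal E')$. Since $\theta$ is arbitrary, $\mathbb P(\mathcal E')=0$. □

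The Active BCDM [10, Algorithm 2] gives each block weight $1$ or $\delta_{DP}$, according to the current estimate of the active set. It satisfies Assumption 1 with $\epsilon=1/(m\delta_{DP})$.

**Corollary 1.** *Theorem 1 holds for the Active BCDM. In particular, suppose that the blocks are single coordinates, $\psi$ is polyhedral, and $\nabla^2f$ is locally Hölder continuous with no zero off-diagonal entry at the strict saddles. Then, from every starting point and with probability one, either the method terminates or all its accumulation points satisfy (3).*

This covers box-constrained quadratic programs with a dense matrix. It also covers least squares with the penalty $\lambda\sum_i\log(1+|x_i|)$ when no two columns are orthogonal, because $\log(1+|t|)-|t|$ has a Lipschitz second derivative.

Termination must be allowed in Theorem 1, since $x^0$ may itself be a saddle. In the smooth case with shorter steps, this is the only exception.

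**Corollary 2.** *Suppose that $\mathcal X=\mathbb R^n$, $\psi=0$, and (2) holds with constants strictly smaller than the $L_i$ used by the method. Then, from every nonstationary $x^0$ and with probability one, no accumulation point is a coupled saddle.*

*Proof.* Each $T_i$ is injective and fixes the stationary points, so the method cannot terminate. □

Neither coupling condition can be dropped. For (C1), consider an unconstrained problem with $\psi=0$ and $f(x)=\frac12x^THx+\|x\|^4$ near $0$, where $P_iHP_i\prec I$. Let $Z$ be any subspace violating (C1). From a small nonzero $x^0\in Z$, the iterates stay in $Z$ and satisfy $\|x^k\|^4\le f(x^0)$. They converge almost surely to $0$, the only nearby stationary point in $Z$. They never reach it, because each $T_i$ is injective near $0$. For (C2), minimize $(x_2^2-x_1^2)/4$ on $[-1,1]\times[0,1]$ from $x^0=(0,1)$.

## 6 Saddle points that are not coupled

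In the last two examples, the directions of negative curvature never move. We show that, for analytic functions and under the assumption below, this is the only way of converging to a strict saddle. Throughout this section the blocks are single coordinates.

### 6.1 Analytic functions

**Assumption 2.** *The point $\bar x$ is stationary and satisfies strict complementarity. Near $\bar x$, $\psi$ is polyhedral and $f$ is real analytic. Moreover, $H_{ii}<1$ for every free coordinate $i$.*

Place such a point at the origin. Here $K=E$ and, on $E$ near $0$, we have $T_ix=x-\partial_if(x)e_i$ for free $i$. The other $T_i$ are the identity.

Let $W=W(\bar x)$ be the union of those components of the graph of free coordinates on which $H$ is not positive semidefinite, and suppose that $W\neq\emptyset$. The principal submatrix $H_W$ satisfies (C1). On the remaining free coordinates $H$ is positive semidefinite, and no entry of $H$ links them to $W$.

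We replace the residual by a vector that records all present and future partial derivatives in $W$.

**Lemma 6.** *Near $0$ in $E$, there are an analytic map $G$ into some $\mathbb R^q$, with $G(0)=0$, and analytic matrix functions such that*
$$G(T_jx)=R_j(x)G(x),\qquad\nabla_Wf(x)=S(x)G(x).$$
*Write $R_j=R_j(0)$ and $S=S(0)$, and let $Y$ be the restriction of $G'(0)$ to $\mathbb R^W$. Then:*

*(i) each $R_j$ is invertible, and products of $t$ matrices $R_j$ with $j\notin W$ are bounded by a polynomial in $t$;*

*(ii) $SY=H_W$, $R_jY=Y$ for $j\notin W$, and $R_i=I-Ye_ie_i^TS$ for $i\in W$;*

*(iii) each coordinate functional of $\mathbb R^q$ is a row of $SR_w$ for some word $w$.*

*Proof.* The ring $\mathcal O$ of analytic germs at $0\in E$ is Noetherian and local [15]. Let $\mathfrak m$ be its maximal ideal, and let $\mathfrak a\subset\mathfrak m$ be the ideal generated by all $\partial_if\circ T_w$ with $i\in W$. Among these germs, choose $G_1,\dots,G_q$ whose classes form a basis of $\mathfrak a/\mathfrak{ma}$. They generate $\mathfrak a$ by Nakayama's lemma [1].

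Composition with $T_j$ preserves $\mathfrak a$, which gives $R_j(x)$ and $S(x)$. Their values at $0$ are unique, and $R_j^T$ represents this composition on $\mathfrak a/\mathfrak{ma}$. Item (iii) follows from the choice of the components of $G$.

The first two identities in (ii) follow by differentiation at $0$, since $T_j'(0)$ fixes $\mathbb R^W$ pointwise for $j\notin W$. The third follows from
$$G(T_ix)=G(x)-\partial_if(x)\int_0^1\partial_iG\big(x-t\,\partial_if(x)e_i\big)\,dt.$$

For (i), the Artin–Rees lemma [1] gives $p$ with $\mathfrak a\cap\mathfrak m^p\subset\mathfrak{ma}$. Thus $\mathfrak a/\mathfrak{ma}$ is a quotient of an invariant subspace of the finite-dimensional space $\mathcal O/\mathfrak m^p$. It suffices to prove both assertions for the compositions acting on $\mathcal O/\mathfrak m^p$. They are invertible because $\det T_j'(0)=1-H_{jj}>0$ for free $j$.

For free $j\notin W$, the map $T_j'(0)$ is a coordinate step on a nonnegative quadratic. By (4), $t$ such steps move a vector $v$ by at most $\sqrt{t\|H\|}\,\|v\|$. Order the monomials by degree. The compositions are then block triangular, and their diagonal blocks are the linear substitutions $T_j'(0)$ in homogeneous polynomials. Products of diagonal blocks therefore grow polynomially. Each block of a product of $t$ compositions is a sum of $O(t^p)$ terms, each containing at most $p$ runs of diagonal blocks and fewer than $p$ other factors. This proves (i). □

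**Lemma 7.** *There is $N$ with the following property. For every unit vector $z^0\in\mathbb R^q$ and every rule satisfying Assumption 1 with the given $\epsilon$, the sequence $z^{t+1}=R_{i_t}z^t$ admits a stopping time $1\le\sigma\le N$ with $\mathbb E\log\|z^\sigma\|\ge2$.*

*Proof.* All constants below are independent of $z^0$ and of the rule. Let $\tilde z^t$ be the sequence obtained by skipping the steps in $W$. By Lemma 6(i), $b^t=S\tilde z^t$ satisfies $\|b^t\|\le\pi(t)$ for a polynomial $\pi$. By Lemma 6(ii),
$$z^t=\tilde z^t+Yy^t,\qquad Sz^t=b^t+H_Wy^t,$$
where $y^0=0$, a step with $i\in W$ subtracts $(b^t+H_Wy^t)_ie_i$ from $y^t$, and the other steps leave $y^t$ unchanged.

Let $Q_t=-\frac12(y^t)^TH_Wy^t$. Since $H_{ii}\le1$, a step with $i\in W$ gives
$$Q_{t+1}\ge Q_t+\tfrac12(H_Wy^t)_i^2-\tfrac12\pi(t)^2.\tag{9}$$
Call the step *greedy* if $i$ maximizes $|(H_Wy^t)_i|$. In that case $\frac12(H_Wy^t)_i^2\ge(\lambda-1)|Q_t|$ for a constant $\lambda>1$.

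By Lemma 6(iii), a word of bounded length achieves $\|Sz^t\|\ge q^{-1/2}$. Steps in $W$ multiply $Sz^t$ by the matrices $I-H_We_ie_i^T$, to which Lemma 3 applies. Double this vector $j$ times and then take a greedy step. Summing (9), we obtain a word of length $t_0=O(j)$ after which $Q_{t_0}$ is at least $c4^j$ minus a polynomial in $j$, with $c>0$. Fix $j$ so large that
$$Q_{t_0}\ge1+\sum_{t\ge t_0}\pi(t)^2\lambda^{-\epsilon(t-t_0)/2}.\tag{10}$$

Let $n_t$ count the greedy steps between times $t_0$ and $t$. Let $\sigma'$ be the first time at which either the selected blocks have deviated from the prescribed word, or $t>t_0$ and $n_t<\epsilon(t-t_0)/2$. The Azuma–Hoeffding inequality [2] gives $\mathbb P(\sigma'=t_0+t)\le e^{-\epsilon^2t/8}$. Hence $\mathbb E[\sigma';\sigma'<\infty]$ is bounded.

Also $\mathbb P(\sigma'=\infty)\ge c'>0$. To see this, prescribe $j_0$ greedy steps after the word. The conditional probability of a later failure is then at most $\sum_{t\ge j_0}e^{-\epsilon^2t/8}$, which is below $1/2$ for large $j_0$.

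For $t\ge t_0$, (9) gives
$$\lambda^{-n_{t+1}}Q_{t+1}\ge\lambda^{-n_t}Q_t-\pi(t)^2\lambda^{-n_t}.$$
Together with (10), this shows that $Q_t\ge\lambda^{\epsilon(t-t_0)/2}$ for $t_0\le t<\sigma'$. Since $|Q_t|=O(\|H_Wy^t\|^2)$ and $b^t$ grows polynomially, for large $N$ we have $\log\|z^N\|\ge c''N$ on $\{\sigma'>N\}$, with $c''>0$.

By invertibility, $\log\|z^t\|\ge-Ct$ always holds. For $\sigma=\min\{\sigma',N\}$, we conclude that
$$\mathbb E\log\|z^\sigma\|\ge c'c''N-C\,\mathbb E[\sigma';\sigma'<\infty],$$
which is at least $2$ for large $N$. □

**Theorem 2.** *Under Assumption 1 and from every starting point, the following holds with probability one. If $\{x^k\}$ converges to a point $x^*$ satisfying Assumption 2, then $\nabla^2f(x^*)$ is positive semidefinite on the span of the coordinates that change infinitely often.*

*Proof.* Fix $\bar x=0$ and $W$ as above. Since the $R_j$ are invertible, there is $\delta>0$ such that, on $\mathcal N=E\cap\mathcal B(0,\delta)$, the map $G$ is bounded and
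$$\tfrac12\|R_wG(x)\|\le\|G(T_wx)\|\le2\|R_wG(x)\|\qquad\text{for }|w|\le N.$$

Suppose that $x^k\in\mathcal N$ and $G(x^k)\ne0$. Apply Lemma 7 conditionally, with $z^0=G(x^k)/\|G(x^k)\|$, and repeat from the resulting stopping time for as long as the iterate is in $\mathcal N$. Along these times, $\log\|G\|$ has bounded increments with conditional mean at least one. If the construction never stopped, the strong law for bounded martingale differences would give $\|G\|\to\infty$, which is impossible.

Hence, almost surely, if the iterates eventually remain in $\mathcal N$, then $G(x^k)=0$ for all large $k$. In that case only the free coordinates outside $W$ keep changing. By Lemmas 1(ii) and 2, this applies whenever the limit lies in $\mathcal B(0,\delta)$.

For each of the finitely many pairs $(E,W)$, cover the points that satisfy Assumption 2 and have this pair by countably many such balls. Almost surely, then, only free coordinates of $x^*$ outside $W(x^*)$ change infinitely often. When $W(x^*)=\emptyset$, this follows directly from Lemma 2. The Hessian is positive semidefinite on these coordinates. □

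**Corollary 3.** *Suppose that $\mathcal X=\mathbb R^n$, $\psi=0$, and $f$ is analytic with $\partial_{ii}f<1$ everywhere. There is a Lebesgue null set $\mathcal Z$, independent of the sampling rule and of $\epsilon$, such that from every $x^0\notin\mathcal Z$ the probability of converging to a strict saddle is zero.*

*Proof.* Let $\mathcal Z$ be the union of the sets $T_w^{-1}(\{\partial_if=0\})$ over all words $w$ and all $i$ with $\partial_if\not\equiv0$. It is null, because zero sets of nonzero analytic functions are null and each $T_w$ is a local diffeomorphism. If $x^0\notin\mathcal Z$, each such coordinate changes whenever it is selected, hence infinitely often. The remaining coordinates have zero rows in the Hessian. Apply Theorem 2. □

### 6.2 A smooth counterexample

The next result shows that analyticity cannot be replaced by smoothness in Theorem 2 or Corollary 3. It also shows that the theorem of [5] does not extend to adaptive probabilities. The construction borrows the idea of zooming in and out from quantized feedback control [4].

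**Proposition 2.** *Let $n=m=3$, $\mathcal X=\mathbb R^3$ and $\psi=0$. There are a $C^\infty$ function $f$, bounded below and with $\|\nabla^2f\|\le9/10$, a rule satisfying Assumption 1, and a nonempty open set of starting points with the following property. From each of these points, with probability at least $1/2$, the iterates converge to a strict saddle and every coordinate changes infinitely often. For each finite $q\ge3$, there is also such an example of class $C^q$ whose saddle has a nonsingular Hessian.*

*Proof.* Consider first an auxiliary process on pairs $(\xi,v)$ with $v\ne0$, whose three moves are
$$\xi\mapsto\tfrac32\xi-v,\qquad v\mapsto-\sqrt2\,v,\qquad v\mapsto-v/\sqrt2.$$
Let $V=\max\{|v|,\xi^2/|v|\}$. Then $V\ge\max\{|\xi|,|v|\}$, and each move multiplies $V$ by at most $7$.

From every state, some word of length at most $6$ divides $V$ by at least $\sqrt2$. If $|\xi/v|\ge\sqrt2$, use the second move. If $|\xi/v|\le1/\sqrt2$, use the third. Otherwise, let $\xi_0$ be the current value of $\xi$. At most two moves bring $v/\xi_0$ into $[1,2]$. The first move then gives $|\xi|\le|\xi_0|/2$, and at most three more bring $|v|$ into $[|\xi_0|/2,|\xi_0|/\sqrt2]$.

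The rule gives probability $1-2\epsilon$ to the next letter of this word and $\epsilon$ to each other letter. It chooses a new word upon completion or deviation. For small $\epsilon$, each episode multiplies $V$ in conditional mean by at most $2^{-1/2}+12\cdot7^6\epsilon\le3/4$.

Start with $v=\eta>0$ and $|\xi|<\eta$, and put $\mu=(3/4)^{1/6}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1/2$,
$$|\xi^k|,\ |v^k|\le C\eta\mu^k\quad\text{for all }k,\tag{11}$$
where $C$ is an absolute constant.

We now realize this process by coordinate descent. Take a smooth $\vartheta\ge0$ with $|\vartheta''|\le4/5$ and $\vartheta(t)=t^4/4$ for $|t|\le1/2$. Let $\tau(t)=t-t^3$ and $J_a=\tau^a([0.45,0.5])$. These intervals are disjoint and tend to $0$. On $(0,1/2]$ we have $\tau(t)^{-2}\ge t^{-2}+2$, so
$$(\tau^a)'\ge\prod_{j<a}\Big(1-\frac3{2j+4}\Big)\ge\frac3{(2a+1)(2a+3)}.$$
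The gap between $J_{a+1}$ and $J_a$ is thus at least a constant times $(1+a)^{-2}$. Choose smooth functions $\chi_a$ with disjoint compact supports in $(0,\infty)$, equal to $1$ near $J_a$, whose derivatives of each order are polynomially bounded in $a$. Define
$$\phi(x_2,x_3)=\eta\sum(-\sqrt2)^{a-b}\chi_a(x_2)\chi_b(x_3),$$
where the sum runs over the pairs $a,b\ge0$ with $2^{(a-b)/2}\le C\mu^{a+b}$. The series converges uniformly with all its derivatives, and these vanish at the origin.

Take smooth compactly supported $\zeta_1,\zeta_2$ with $\zeta_1(t)=t^2/4$ and $\zeta_2(t)=t$ on $[-1,1]$, and $|\zeta_1''|\le4/5$. Put
$$f(x)=\vartheta(x_2)+\vartheta(x_3)-\zeta_1(x_1)+\zeta_2(x_1)\phi(x_2,x_3).$$
For small $\eta$, we have $\|\nabla^2f\|\le9/10$ and $C\eta\le1$. The origin is stationary, with Hessian $\operatorname{diag}(-1/2,0,0)$.

Start in $(-\eta,\eta)\times J_0\times J_0$, and use the rule above with $\xi^0=x_1^0$. Since $\nabla\phi=0$ on each $J_a\times J_b$, the second and third coordinate steps apply $\tau$. On the event (11), induction gives $x_1^k=\xi^k$ and $\phi(x_2^k,x_3^k)=v^k$. Every coordinate is selected infinitely often, so $x^k\to0$. The coordinate $x_1$ cannot become constant, because it would then be $0$ while $v^k\neq0$.

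For the last assertion, take instead $\vartheta(t)=\omega t^2/2$, $\tau(t)=(1-\omega)t$ and $J_0=[1-\omega/2,1]$. The derivatives of $\chi_a$ up to order $q$ are now $O((1-\omega)^{-qa})$. The series converges in $C^q$ when $\omega>0$ is so small that $\mu<(1-\omega)^q$, and the Hessian at the origin is $\operatorname{diag}(-1/2,\omega,\omega)$. □

## 7 Final remarks

The lower bound on the probabilities, used in [10] to obtain stationarity, also carries second-order information. Unless the method terminates, it excludes coupled saddles from every starting point, whatever strategy is used to adapt the probabilities. For smooth unconstrained problems with single coordinates and steps shorter than $1/L_i$, the remaining strict saddles are avoided from almost every starting point when $f$ is analytic, but not in general when $f$ is $C^\infty$.

Condition (3) is the weak second-order condition, and we make no claim about negative curvature on the rest of the critical cone. It remains open whether Theorem 2 holds for larger blocks or without strict complementarity, and whether Theorem 1 extends to nonpolyhedral regularizers such as the group Lasso penalty.
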